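\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\tr}{\mathsf{tr}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\dd}{\mathrm{d}}

\title{Covert Throughput of a Classical-Quantum Channel from the Ordinary Coding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Wang's formula for the optimal covert throughput of a memoryless classical-quantum channel. The setting is the original one: finitely many inputs, finite-dimensional outputs, unlimited secret shared randomness, a relative-entropy covertness constraint, and the support and non-mixture conditions of the square-root case. An ordinary random code is sent on a secret subset of the channel uses. Its rate and input distribution do not depend on the blocklength, so no error analysis at vanishing rate is needed. The optimal constant then results from a single-letter limit.
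\end{abstract}

\section{Introduction}\label{sec:intro}

In covert communication, a transmitter tries to deliver a message while an eavesdropper remains unsure whether anything was sent. Bash et al.~\cite{bash13} show that, on a Gaussian channel, this limits the message to the order of $\sqrt n$ nats in $n$ channel uses. Wang et al.~\cite{wwz16} and Bloch~\cite{bloch16} find the constant in this square-root law for discrete memoryless channels. For classical-quantum channels, Sheikholeslami et al.~\cite{sheik16} prove that the order $\sqrt n$ is achievable, and Wang~\cite{wang16} determines the optimal constant. Bullock et al.~\cite{bullock25} also characterize the length of the secret key.

The long part of Wang's proof is achievability. Following \cite{sheik16}, it codes with an input distribution that changes with $n$, to which the usual coding theorem does not apply. It therefore modifies the bound of Hayashi and Nagaoka~\cite{hn03}, passes to a pinched test~\cite{oh04}, restricts the types of the codewords, and controls a R\'enyi-type exponent uniformly in $n$. Cheng's one-shot bound~\cite{cheng23} can shorten the first of these steps, but it leaves a test between $n$-dependent states to be analyzed on the scale $\sqrt n$.

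The current paper proves Wang's theorem, under its original assumptions, without any of these steps. We make the codewords sparse in two stages. The first stage is a secret choice of channel uses, common to all codewords, and it absorbs all dependence on $n$. The second is a code on the chosen uses which is itself silent except for a \emph{fixed} fraction $t$ of the time. The receiver then faces the textbook coding problem of Holevo~\cite{holevo98} and Schumacher and Westmoreland~\cite{sw97}. Letting $t$ tend to zero \emph{after} $n$ tends to infinity yields the optimal constant.

Both stages have precedents. Secret selection of channel uses goes back to \cite[App.~B]{bash13}. Closest to our scheme, Bullock et al.~\cite{bullock20} combine it with a constant-power Holevo-achieving code on the bosonic channel; see also \cite{anderson25,tan26}. The limit in $t$ is the one behind Verd\'u's capacity per unit cost~\cite{verdu90}, and our upper and lower bounds on the Holevo information are those used for that problem by Ding et al.~\cite[Theorem~5]{dpw19}. For classical binary-input channels, Kadampot et al.~\cite{ktb20} give a different reduction to stationary channels, by multilevel pulse-position modulation. What we add is the observation that the two stages together prove the classical-quantum formula. Our converse keeps the outline of \cite{wwz16,wang16}, but neither differentiates the Holevo information nor removes input symbols.

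Section~\ref{sec:results} sets up the problem and states the theorem, Section~\ref{sec:proof} proves it, and Section~\ref{sec:conclusion} contains some remarks. The Appendix supplies a Taylor expansion and, for completeness, a proof of the ordinary coding theorem.

\section{Channel Model and Results}\label{sec:results}

Let $\mathcal X=\{0,\ldots,k-1\}$ with $k\ge2$, where $0$ stands for silence. Input $x$ gives the receiver a state $\sigma(x)$ and the eavesdropper a state $\rho(x)$, on finite-dimensional spaces $\mathbb Y$ and $\mathbb Z$. A sequence of inputs gives the corresponding tensor products. Logarithms are natural, $H$ is the von Neumann entropy, and $D(A\|B)=\tr[A(\log A-\log B)]$, with value $\infty$ unless $\supp(A)\subseteq\supp(B)$.

A code assigns a word in $\mathcal X^n$ to each message and decodes by a measurement on $\mathbb Y^{\otimes n}$. The code may be random, its realization being known to the legitimate parties only. The message is uniform and independent of the code. Let $\rho^n$ be the eavesdropper's state, averaged over code and message. For a given $\delta>0$ we require
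\begin{equation}\label{eq:covert}
D\bigl(\rho^n\big\|\rho(0)^{\otimes n}\bigr)\le\delta .
\end{equation}
This forbids any $x$ with $\supp(\rho(x))\not\subseteq\supp(\rho(0))$. As in \cite{wang16}, we therefore assume throughout that $\rho(0)$ is invertible.

Let $K_n(\delta,\epsilon)$ be the logarithm of the largest number of messages in a random code that satisfies \eqref{eq:covert} and has average error probability at most $\epsilon\in(0,1)$. The quantity of interest is
\begin{equation}
L\triangleq\lim_{\epsilon\downarrow0}\liminf_{n\to\infty}\frac{K_n(\delta,\epsilon)}{\sqrt{n\delta}} .
\end{equation}

\subsection{Coding Without Covertness}

For a distribution $P$ on $\mathcal X$, write $\sigma_P=\sum_xP(x)\sigma(x)$ and $\rho_P=\sum_xP(x)\rho(x)$. The Holevo information is
\begin{align}
\chi(P)&\triangleq H(\sigma_P)-\sum_xP(x)H(\sigma(x))\nonumber\\
&=\sum_xP(x)D(\sigma(x)\|\sigma_P).\label{eq:chi}
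\end{align}
The only achievability result that we need is the following.

\begin{proposition}[\cite{holevo98,sw97}]\label{prp:hsw}
Fix $P$ and $0<R<\chi(P)$. Draw $\lceil e^{\ell R}\rceil$ codewords of length $\ell$, with all symbols independent and identically distributed (i.i.d.) according to $P$. There are decoders for which the error probability, averaged over codebook and message, tends to zero as $\ell\to\infty$.
\end{proposition}

\subsection{Square-Root Case}

For states $A$ and $B$ with $B$ invertible, let
\begin{equation}
\eta(A\|B)\triangleq\int_0^\infty\tr\bigl[A(B+s)^{-1}A(B+s)^{-1}\bigr]\dd s-1 .
\end{equation}
For a distribution $P$, let
\begin{align}
d(P)&\triangleq\sum_xP(x)D(\sigma(x)\|\sigma(0)),\\
g(P)&\triangleq\sqrt{\tfrac12\,\eta(\rho_P\|\rho(0))}.
\end{align}

\begin{theorem}[Wang \cite{wang16}]\label{thm:main}
Assume that
\begin{enumerate}
\item[(a)] whenever $\rho_P=\rho(0)$, every $x\in\supp(P)$ has $\sigma(x)=\sigma(0)$;
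\item[(b)] $\supp(\sigma(x))\subseteq\supp(\sigma(0))$ for every $x\in\mathcal X$.
\end{enumerate}
Then, for every $\delta>0$, and with $0/0$ read as $0$,
\begin{equation}\label{eq:main}
L=\max_{P\colon P(0)=0}\frac{d(P)}{g(P)}<\infty .
\end{equation}
\end{theorem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

By (b), we may shrink $\mathbb Y$ so that $\sigma(0)$ is invertible. Lemma~\ref{lem:taylor} in the Appendix gives a norm on the Hermitian operators on $\mathbb Z$ such that $g(P)=\|\rho_P-\rho(0)\|$ and
\begin{equation}\label{eq:local}
D(\rho_P\|\rho(0))=(1+o(1))\,g(P)^2\quad\text{as }\rho_P\to\rho(0).
\end{equation}

We first check that the maximum in \eqref{eq:main}, which we call $L^*$, exists and is finite, and that
\begin{equation}\label{eq:dg}
d(P)\le L^*g(P)\quad\text{for every }P\text{ on }\mathcal X .
\end{equation}
This is clear if $d$ vanishes identically. Otherwise, consider the operators $(\rho_P-\rho(0))/d(P)$ with $d(P)>0$. Whether or not we require $P(0)=0$, they form the image of the polyhedron
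\begin{equation*}
\Bigl\{w\in[0,\infty)^{k-1}\colon\sum_{x\ne0}w_xD(\sigma(x)\|\sigma(0))=1\Bigr\}
\end{equation*}
under the linear map $w\mapsto\sum_{x\ne0}w_x(\rho(x)-\rho(0))$. This image is again a polyhedron, hence closed, and by (a) it does not contain $0$. It thus has an element of least norm $r>0$. So the maximum is $L^*=1/r$, and \eqref{eq:dg} holds.

\subsection{Converse}

For each $n$, take a random code that attains $K_n(\delta,\epsilon)$. Let $\bar P$ be its input distribution, averaged over code, message, and time.

Fix a realization of the code. The Holevo information of its output states equals their average relative entropy to $\sigma(0)^{\otimes n}$, minus the relative entropy of their average to $\sigma(0)^{\otimes n}$. Drop the subtracted term and use additivity of $D$ in the other. Fano's inequality and Holevo's bound, averaged over the code, then give
\begin{equation}\label{eq:fano}
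(1-\epsilon)K_n(\delta,\epsilon)-\log2\le n\,d(\bar P)\le nL^*g(\bar P).
\end{equation}

Subadditivity and concavity of entropy give $H(\rho^n)\le nH(\rho_{\bar P})$, so \eqref{eq:covert} implies
\begin{equation}
\delta\ge-H(\rho^n)-n\,\tr[\rho_{\bar P}\log\rho(0)]\ge nD(\rho_{\bar P}\|\rho(0)).
\end{equation}
By Pinsker's inequality, $\rho_{\bar P}\to\rho(0)$ as $n\to\infty$. Hence \eqref{eq:local} yields $g(\bar P)\le(1+o(1))\sqrt{\delta/n}$. Inserting this into \eqref{eq:fano}, we obtain
\begin{equation}
\limsup_{n\to\infty}\frac{K_n(\delta,\epsilon)}{\sqrt{n\delta}}\le\frac{L^*}{1-\epsilon},
\end{equation}
and therefore $L\le L^*$.

\subsection{Achievability}

For $t\in(0,1)$, let $P_t$ be the law of a symbol that is drawn from $P$ with probability $t$ and is $0$ otherwise. Since $\rho_{P_t}-\rho(0)=t(\rho_P-\rho(0))$, we have
\begin{equation}\label{eq:scale}
g(P_t)=t\,g(P).
\end{equation}
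We claim that
\begin{equation}\label{eq:claim}
L\ge\frac{\chi(P)}{g(P)}\quad\text{for every $P$ on $\mathcal X$ with }g(P)>0 .
\end{equation}

To prove this, assume $\chi(P)>0$, and fix $\beta\in(0,1)$ and $0<R<\chi(P)$. For large $n$, set
\begin{equation}
p=\frac{\beta}{g(P)}\sqrt{\frac\delta n},\qquad\ell=\lfloor\beta np\rfloor .
\end{equation}
Draw $\lceil e^{\ell R}\rceil$ words of length $n$ with all symbols i.i.d.\ according to $P$. Independently, draw one set $\mathcal S\subseteq\{1,\ldots,n\}$ by including each index independently with probability $p$. To form the codebook, replace the symbols outside $\mathcal S$ by $0$ in every word. The set $\mathcal S$ is part of the shared randomness.

Each codeword is i.i.d.\ according to $P_p$, so $\rho^n=\rho_{P_p}^{\otimes n}$. By \eqref{eq:local} and \eqref{eq:scale},
\begin{equation}
D\bigl(\rho^n\big\|\rho(0)^{\otimes n}\bigr)=(1+o(1))\,np^2g(P)^2\to\beta^2\delta .
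\end{equation}
Thus \eqref{eq:covert} holds for all large $n$.

The size of $\mathcal S$ has mean $np\to\infty$ and variance at most $np$, so $\Pr[|\mathcal S|<\ell]\to0$ by Chebyshev's inequality. If $|\mathcal S|<\ell$, the receiver guesses. Otherwise it keeps only the outputs at the first $\ell$ indices in $\mathcal S$. Given $\mathcal S$, the codebook on these indices is exactly that of Proposition~\ref{prp:hsw}. As $P$ and $R$ are fixed and $\ell\to\infty$, the error probability tends to zero. Consequently
\begin{equation}
L\ge\lim_{n\to\infty}\frac{\ell R}{\sqrt{n\delta}}=\frac{\beta^2R}{g(P)},
\end{equation}
and letting $\beta\uparrow1$ and $R\uparrow\chi(P)$ proves \eqref{eq:claim}.

Finally, we may assume $L^*>0$. Let $P$ attain the maximum in \eqref{eq:main}, so that $g(P)>0$, and apply \eqref{eq:claim} to $P_t$. By \eqref{eq:chi}, \eqref{eq:scale}, and $P_t(x)\ge tP(x)$,
\begin{equation}\label{eq:last}
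L\ge\frac{\chi(P_t)}{t\,g(P)}\ge\frac{\sum_xP(x)D(\sigma(x)\|\sigma_{P_t})}{g(P)} .
\end{equation}
As $t\downarrow0$, the state $\sigma_{P_t}$ tends to the invertible state $\sigma(0)$, so the right-hand side tends to $d(P)/g(P)=L^*$. This completes the proof of Theorem~\ref{thm:main}.

\section{Concluding Remarks}\label{sec:conclusion}

The proof of \eqref{eq:claim} uses neither (a) nor (b). If (a) holds and (b) fails at some $x$, take $P$ in \eqref{eq:last} to be the point mass at $x$. Lower semicontinuity of $D$ then gives $L=\infty$, which is the value stated in \cite{wang16} for that case.

The converse in \cite{wang16} discards the nonzero symbols with $\sigma(x)=\sigma(0)$. We keep them, because they can help to hide other symbols. For example, let $\rho(0)=I/3$ on $\mathbb C^3$, let $\rho(1)$ and $\rho(2)$ be orthogonal pure states, and let $\sigma(2)=\sigma(0)\ne\sigma(1)$ with $\sigma(0)$ invertible. Then $d(P)/g(P)$ is larger at $P=(0,\frac23,\frac13)$ than at $P=(0,1,0)$, by the factor $2/\sqrt3$. The formula of \cite{wang16} is unaffected, as its maximum ranges over all nonzero symbols.

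Like Theorem~\ref{thm:main} itself, our argument treats shared randomness as free. It does not recover the key lengths of \cite{bullock25}.

\appendix

The first fact below is the standard identification of the Hessian of relative entropy with the Kubo--Mori metric. A version along line segments appears in \cite{wang16}.

\begin{lemma}\label{lem:taylor}
Let $B$ be an invertible state on a finite-dimensional space. There is a norm on the Hermitian operators such that $\|A-B\|^2=\frac12\eta(A\|B)$ for all states $A$ and, as $A\to B$,
\begin{equation}\label{eq:taylor}
D(A\|B)=\|A-B\|^2+O\bigl(\|A-B\|^3\bigr).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $G_s=(B+s)^{-1}$ and
\begin{equation}
\|X\|^2\triangleq\frac12\int_0^\infty\tr[XG_sXG_s]\,\dd s .
\end{equation}
In an eigenbasis of $B$, this is a sum of the $|X_{ij}|^2$ with finite positive weights, so it defines a norm. Since $\int_0^\infty G_sBG_s\,\dd s=I$, expanding the square gives
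\begin{equation*}
2\|A-B\|^2=2\|A\|^2-2\,\tr A+\tr B=\eta(A\|B).
\end{equation*}
The map $X\mapsto D(B+X\|B)$ on traceless Hermitian operators is smooth near $0$ and vanishes at $0$. The formula $\log A=\int_0^\infty[(1+s)^{-1}-(A+s)^{-1}]\,\dd s$ and the resolvent identity give
\begin{align*}
\frac{\dd}{\dd t}D(B+tX\|B)&=\tr\bigl[X(\log(B+tX)-\log B)\bigr]\\
&=t\int_0^\infty\!\tr\bigl[XG_sX(B+tX+s)^{-1}\bigr]\dd s .
\end{align*}
At $t=0$, the first derivative is thus $0$ and the second is $2\|X\|^2$. Taylor's theorem in the variable $X$ yields \eqref{eq:taylor}.
\end{IEEEproof}

Readers who accept the ordinary coding theorem may skip the rest. The proof uses typical projectors as in \cite{holevo98,sw97}, and compares the square-root measurement with a binary test in the manner of \cite{bk02,cheng23}.

\begin{IEEEproof}[Proof of Proposition~\ref{prp:hsw}]
Let $\tau_m$ be the output state of codeword $m$, and let $W=\sum_m\tau_m$. Decode with the operators $W^{-1/2}\tau_mW^{-1/2}$ on the support of $W$, and arbitrarily on its kernel. For any $0\le T\le I$, the square of $W^{-1/4}\tau_mW^{-1/4}-W^{1/4}TW^{1/4}$ has nonnegative trace, and $W^{1/2}TW^{1/2}\le W$. So message $m$ is decoded correctly with probability at least
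\begin{equation}\label{eq:pgm}
2\,\tr[\tau_mT]-\tr[WT]=\tr[\tau_mT]-\sum_{m'\ne m}\tr[\tau_{m'}T].
\end{equation}

Choose $a>\sum_xP(x)H(\sigma(x))$ and $b<H(\sigma_P)$ with $b-a>R$. Let $\Pi_m$ be the spectral projector of $\tau_m$ for eigenvalues at least $e^{-\ell a}$, and $\Pi$ that of $\sigma_P^{\otimes\ell}=\E\,\tau_m$ for eigenvalues at most $e^{-\ell b}$. Take $T=\Pi\,\Pi_m\Pi$. For $m'\neq m$, independence gives
\begin{equation*}
\E\,\tr[\tau_{m'}T]\le e^{-\ell b}\,\E\,\tr\,\Pi_m\le e^{-\ell(b-a)},
\end{equation*}
so the mean of the sum in \eqref{eq:pgm} tends to zero. The weak law of large numbers, applied to the logarithms of the eigenvalues, shows that $\E\,\tr[\tau_m\Pi_m]\to1$ and $\E\,\tr[\tau_m\Pi]\to1$. In the seminorm $\nu(X)=(\E\,\tr[X\tau_mX^\dagger])^{1/2}$, we therefore have
\begin{equation*}
\sqrt{\E\,\tr[\tau_mT]}=\nu(\Pi_m\Pi)\ge\nu(\Pi_m)-\nu(I-\Pi)\to1 .
\end{equation*}
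Hence the mean of \eqref{eq:pgm}, which is the same for all $m$, tends to one.
\end{IEEEproof}

\end{document}
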